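# Limits of Learning the NMPC with Closed-Loop Verification

Claude

*Autonomous unpublished manuscript*

**Keywords:** Model predictive control; Neural networks; Statistical verification; Universal approximation; Impossibility results

**Abstract.** A neural approximation of nonlinear model predictive control (NMPC) can be certified by retraining it until its error, measured along its own closed-loop trajectories, stays below a tolerance with high probability. This paper shows that such a procedure may have no valid outcome. For every $\delta>0$, a smooth plant with two states and one input is constructed, together with a constraint tightening that meets all design conditions of Yu et al. On this plant, every sine or tanh network with rational weights, of any size, passes the test with probability at most $\delta$. The plant is deliberately degenerate, and only the certificate fails, since the zero input is safe. The obstruction is then characterized exactly. For rational weights and a continuous nonpolynomial activation, with skip connections allowed, the worst-case attainable probability is either zero or one. It is one precisely when some nonzero univariate network vanishes on an interval. The obstruction also disappears if real weights are allowed, or if the optimizer is unique at every feasible state. These positive results assert existence and give no bound on the network size.

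## 1 Introduction

Nonlinear model predictive control (NMPC) enforces constraints by solving an optimization problem at each sampling instant [2]. A deep neural network (DNN) can replace this optimization at a much lower online cost. The guarantees of the NMPC survive if it is designed to tolerate a given input error and the network respects that tolerance.

The framework of Yu et al. [1], which builds on Hertneck et al. [3], establishes the error bound by trial and error: (i) the constraints are tightened; (ii) a network is fitted to the tightened NMPC; (iii) its error is tested along simulated closed-loop trajectories; and (iv) the dataset or the network is enlarged if the test fails. On the benchmark of [1], a sine network is certified with a probability of about $0.90$.

However, neither work shows that more data and larger networks can always raise this probability. The termination result [3, Theorem 8] assumes that the required accuracy is achievable. NMPC laws can be discontinuous [4], which rules out uniform approximation. Universal approximation in probability [5] refers to a fixed distribution, whereas the tested states are generated by the network itself. Related results fall into three groups: certificates under regularity assumptions, convergence of the cost, and statistical lower bounds.

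Certificates under regularity assumptions use Lipschitz bounds and data coverage. Alsmeier et al. [6] need these bounds only locally, where the optimizer is regular.

Convergence of the cost is known for discontinuous policies. Chen and Dang [7] assume that the optimal trajectory almost surely avoids the discontinuities. Bokanowski et al. [8] treat measurable policies using one network per time step. These works bound a cost, while the test of [1] compares the network with a prescribed law.

Statistical lower bounds show that imitation from finitely many demonstrations can incur exponentially compounding errors [9]. They concern the available data and do not exclude the existence of a suitable network.

The main contribution is an example in which **no network with the activation of [1] and rational weights reaches a verification probability above $\delta$**, regardless of its size and training (Theorem 1). To the author's knowledge, no obstruction of this kind was known. Three further results show that the example is sharp:

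(i) For a continuous nonpolynomial activation and a countable dense ring of weights, the worst-case attainable probability obeys a zero–one law with an exact criterion (Theorem 2).

(ii) With real weights, one hidden layer with any such activation approaches probability one for every admissible design (Theorem 3).

(iii) If the optimizer is unique at every feasible state, or its selection is semialgebraic, every uniformly dense class approaches probability one (Theorem 4).

The example is inspired by the sensitivity of NMPC to barely feasible constraints [10] and by the diagonal argument that separates random oracles from their implementations [11]. The positive results draw on forward training [12], noise injection [13,14], and Gaussian conditioning [15].

Section 2 states the problem. Section 3 constructs the example, Section 4 proves its sharpness, and Section 5 gives the conclusions.

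### 1.1 Notations and Basic Definitions

The Euclidean norm is $\|\cdot\|$, and $\|x\|_Q^2:=x^\top Qx$. The closed ball of radius $r$ about the origin is $\mathcal B(r)$, and $\oplus$ is the Minkowski sum. Write $\mathbb I_{a:b}:=\{a,\dots,b\}$. Spaces of continuous functions on compact sets carry the supremum norm. An $F_\sigma$ set is a countable union of closed sets.

## 2 Problem Statement

### 2.1 Nonlinear Model Predictive Control

The plant is $x_{k+1}=f(x_k,u_k)$ with $x_k\in\mathbb R^{n_x}$ and $u_k\in\mathbb R^{n_u}$. The constraint sets $\mathcal X$ and $\mathcal U$ are compact and contain the origin in their interiors. For $Q,R,P\succ0$, the tightened NMPC of [1] solves the following problem.

**Problem 1.**
$$
\begin{aligned}
V(x):=\min_{\boldsymbol u}\ &\sum_{i=0}^{N_p-1}\big(\|\bar x_i\|_Q^2+\|u_i\|_R^2\big)+\|\bar x_{N_p}\|_P^2\\
\text{s.t. }\ &\bar x_0=x,\quad \bar x_{i+1}=f(\bar x_i,u_i),\\
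&u_i\in\mathcal U',\quad \bar x_i\in\mathcal X_i',\quad i\in\mathbb I_{0:N_p-1},\\
&\bar x_{N_p}\in\mathcal X_f'.
\end{aligned}
$$

Let $\mathcal F$ be its feasible region and $d:=N_pn_u$. Let $\pi=(\pi_0,\dots,\pi_{N_p-1}):\mathcal F\to\mathbb R^d$ be a Borel selection of optimizers. A plant, a tolerance $\bar e>0$, the data of Problem 1, and $\pi$ form an *admissible design* if the following conditions of [1] hold.

**Assumption 1.** On $\mathcal X\times\mathcal U$, the map $f$ is continuously differentiable, with Lipschitz constants $v_1$ in $x$ and $v_2$ in $u$, and $f(0,0)=0$. Its linearization $(A,B)$ is stabilized by a gain $K$. With $A_K:=A+BK$ and $Q_K:=Q+K^\top RK$, the equation $A_K^\top PA_K+\tau Q_K=P$ holds for some $\tau>1$. For some $\alpha>0$, the set $\mathcal X_f:=\{x:\|x\|_P^2\le\alpha\}$ lies in $\mathcal X$, and on it
$$Kx\in\mathcal U,\qquad \|f(x,Kx)\|_P^2\le\|x\|_P^2-\|x\|_{Q_K}^2 .$$

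**Assumption 2.** Let $\bar\delta_i:=\sum_{j=0}^{i-1}v_1^jv_2\bar e$. The tightened sets are compact and satisfy
$$
\mathcal U'\oplus\mathcal B(\bar e)\subseteq\mathcal U,\qquad
\mathcal X_i'\oplus\mathcal B(\bar\delta_i)\subseteq\mathcal X,\qquad
\mathcal X_{j+1}'\oplus\mathcal B(v_1^jv_2\bar e)\subseteq\mathcal X_j'
$$
for $i\in\mathbb I_{0:N_p-1}$ and $j\in\mathbb I_{0:N_p-2}$. The set $\mathcal X_f'$ is a sublevel set of $\|x\|_P^2$ with positive level. Every $x\in\mathcal X_f'\oplus\mathcal B(\bar\delta_{N_p})$ satisfies $x\in\mathcal X_f\cap\mathcal X'_{N_p-1}$, $Kx\in\mathcal U'$, and $f(x,Kx)\in\mathcal X_f'$.

**Assumption 3.** The cost deviation bounds $\gamma_1,\gamma_2$ of [1, Lemmas 5 and 6] satisfy
$$2\gamma_1(\bar e)+\gamma_2(\bar e)<\alpha\lambda_{\min}(Q)/\lambda_{\max}(P).$$

Both bounds have the form $c_1\bar e+c_2\bar e^2$. Their coefficients depend only on $v_1,v_2,N_p,Q,R,P,K$ and the radii of $\mathcal X$ and $\mathcal U$.

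### 2.2 Deep Neural Network

Let $g:\mathbb R\to\mathbb R$ be a continuous activation function. Let $\mathbb K$ be a dense subring of $\mathbb R$ containing $1$, such as the dyadic, rational, computable, or real numbers.

Define $\mathcal N_n(g,\mathbb K)$ as the smallest set of functions $\mathbb R^n\to\mathbb R$ that contains the coordinates and the constant $1$, and is closed under $\mathbb K$-linear combinations and under $\xi\mapsto g\circ\xi$. It consists of the feedforward networks of every width and depth with weights in $\mathbb K$, skip connections included. It is countable whenever $\mathbb K$ is, and a composition of networks is a network.

An approximate NMPC is a map $h=(h_0,\dots,h_{N_p-1}):\mathbb R^{n_x}\to\mathbb R^d$. It applies the input $u=h_0(x)$.

**Lemma 1 (Universal Approximation [16]).** If $g$ is not a polynomial, networks with one hidden layer and real weights are dense in $C(\Omega)$ for every compact $\Omega\subset\mathbb R^n$.

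A network depends continuously on its weights, so the lemma also holds for weights in $\mathbb K$.

### 2.3 The Approximation Error

An initial state *passes* the test of [1] if its trajectory under $h$ enters $\mathcal X_f$, and at every earlier time $k$,
$$x_k\in\mathcal F,\qquad \|h_i(x_k)-\pi_i(x_k)\|\le\bar e,\quad i\in\mathbb I_{0:N_p-1}.$$
Let $P_X$ be the uniform distribution on $\mathcal F$, and define
$$\mu(h):=P_X\{x_0:\ x_0\text{ passes}\}.$$
The procedure of [1] accepts $h$ when a lower confidence bound on $\mu(h)$ reaches a target $\mu_d$. Thus, it can accept correctly only if some network satisfies $\mu(h)\ge\mu_d$. As in the analysis of [1], states and network outputs are exact real numbers.

### 2.4 The General Idea

A countable family of analytic functions has a point at which all its distinct members take distinct values. The plant below steers most initial states to such a point and stores the input applied there. The stored value identifies the network. At the next state, the unique optimal input has the sign opposite to that network's output.

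The main task is to realize these optimal inputs, for all networks at once, with one smooth plant and a quadratic cost.

## 3 A Plant That Defeats Verification

### 3.1 System and Original NMPC

Let $x=(s,z)$ and $L\ge12$. Choose
$$
\mathcal X=[-1,L]\times[-1,1],\quad \mathcal U=[-2,2],\quad N_p=4,
$$
$$
Q=I,\quad R=1,\quad P=2I,\quad K=0,\quad \alpha=\tfrac12 ,
$$
so that $\mathcal X_f=\mathcal B(1/2)$. The plant has three parameters:

- a point $p=(p_1,p_2)\in[8,9]\times[-\frac12,\frac12]$;
- a number $\beta\in[0,1]$;
- a compact set $Z\subseteq\mathcal S\times\{u:1\le|u|\le\frac32\}$, where $\mathcal S:=\{5\}\times[-1,1]$.

Every closed subset of $\mathbb R^3$ is the zero set of a nonnegative $C^\infty$ function [17, Theorem 2.29]. Let $\phi(x,u)$ be such a function for $Z$, scaled so that $\phi\le1$ and $\|\nabla\phi\|\le1$ on $\mathcal X\times\mathcal U$.

Fix a nondecreasing $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
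$$
\begin{aligned}
a(s)&:=3\theta(s-3)+2\theta(s-7)+(p_1-5)\theta(s-10),\\
b(s)&:=\theta(s-4)\theta(6-s),\qquad &\chi_1(s)&:=\theta(s-10),\\
\chi_2(s)&:=\theta(s-7)\theta(10-s),\qquad &\chi_3(s)&:=\theta(s-3)\theta(7-s),\\
\omega(u)&:=|u|\,\theta(2|u|-1),\qquad &\vartheta(u)&:=\theta(4|u|-1).
\end{aligned}
$$
The plant is the $C^\infty$ map
$$
\begin{aligned}
s^+&=a(s)-b(s)\omega(u),\\
z^+&=p_2\chi_1(s)+\chi_2(s)u+\chi_3(s)\vartheta(u)\big(\beta+\phi(x,u)\big).
\end{aligned}\tag{1}
$$
At most one of $\chi_1,\chi_2,\chi_3$ is nonzero at any $s$. For every input $u$,
$$
f(x,u)=p\ \text{ if }s\ge11,\qquad f(p,u)=(5,u),\qquad f(x,u)=0\ \text{ if }s\le3. \tag{2}
$$
Moreover,
$$
b(s)\omega(u)\ne0\quad\Longrightarrow\quad z^+=\beta+\phi(x,u). \tag{3}
$$
A step with $b(s)\omega(u)\neq0$ is called a *shortcut*.

### 3.2 NMPC with Tightened Constraints

The derivative of (1) is bounded on the convex set $\mathcal X\times\mathcal U$, uniformly in $p,\beta,Z$. Fix such a bound $v>0$ and take $v_1=v_2=v$. For a tolerance $\bar e$, set $\beta_i:=1-\bar\delta_i$ and
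$$
\mathcal X_i'=\beta_i\mathcal X,\quad \mathcal U'=[-2+\bar e,2-\bar e],\quad \mathcal X_f'=\mathcal B(1/4),\quad \beta:=\beta_1. \tag{4}
$$

**Lemma 2 (Admissibility).** There exists $\bar e_0\in(0,1/4]$, independent of $p$ and $Z$, such that (1) and (4) satisfy Assumptions 1–3 for all $\bar e\in(0,\bar e_0]$. Furthermore, $1=\beta_0>\beta_1>\beta_2>\beta_3\ge3/4$.

*Proof.* By (2), $f$ vanishes on a neighborhood of $\mathcal X_f$. Hence $A=0$ and $B=0$, and Assumption 1 holds with $\tau=2$.

Choose $\bar e_0\le1/4$ so small that $\bar\delta_4\le1/4$. This gives the inequalities for $\beta_i$. Since $\mathcal X$ is convex and contains $\mathcal B(1)$, the inclusion $c\mathcal X\oplus\mathcal B(r)\subseteq(c+r)\mathcal X$ holds for $c,r\ge0$. The state inclusions of Assumption 2 follow, and the input inclusion is immediate. The terminal conditions hold because
$$\mathcal X_f'\oplus\mathcal B(\bar\delta_4)\subseteq\mathcal X_f\subseteq\tfrac34\mathcal X$$
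and $f=0$ on $\mathcal X_f$.

The right-hand side in Assumption 3 equals $1/4$. The left-hand side tends to zero with $\bar e$, uniformly in $p,\beta,Z$. Reducing $\bar e_0$ completes the proof. $\square$

Let $Z_x:=\{u:(x,u)\in Z\}$.

**Lemma 3 (Optimal Control Sequences).** For $\bar e\le\bar e_0$, the feasible region is $\mathcal F=\mathcal X$. Moreover:

1) If $Z_x=\emptyset$, the zero sequence is the unique optimizer at $x$.

2) If $Z_x\ne\emptyset$, the optimizers are exactly the sequences $(u,0,0,0)$ in which $u$ has the largest modulus in $Z_x$.

*Proof.* The function $a$ is nondecreasing, and $s^+\le a(s)\le9$. Since $a(9)=5$ and $a(5)=3$, every control sequence gives
$$\bar s_1\le9,\qquad \bar s_2\le5,\qquad \bar s_3\le3,\qquad \bar x_4=0 .$$
Under zero input, $\bar x_i\in[0,9]\times[-\frac12,\frac12]\subseteq\frac34\mathcal X$ for $i\ge1$. Thus, the zero sequence is feasible at every $x\in\mathcal X$.

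First consider a sequence without shortcuts. Its values $\bar s_i$ equal those of the zero sequence. If $\bar s_i>10$, then $\bar z_{i+1}$ does not depend on the input. Otherwise, the zero sequence gives $\bar z_{i+1}=0$. Hence, the zero sequence has the smallest state cost at every stage, and it is the unique minimizer among sequences without shortcuts.

Next consider a feasible sequence with a shortcut at stage $i$. The case $i=3$ is impossible because $\bar s_3\le3$. For $i\in\{1,2\}$, relation (3) gives $\bar z_{i+1}\ge\beta_1>\beta_{i+1}$, which violates the constraints. Therefore, $i=0$, and $\bar z_1\le\beta_1$ forces $\phi(x,u_0)=0$, that is, $u_0\in Z_x$. This proves 1).

Finally, let $u_0\in Z_x$. Then $x\in\mathcal S$ and $\bar x_1=(3-|u_0|,\beta_1)\in\mathcal X_1'$, and all later states are zero. The best continuation is $u_1=u_2=u_3=0$, with total cost
$$\|x\|^2+u_0^2+(3-|u_0|)^2+\beta_1^2 .$$
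This expression is strictly decreasing in $|u_0|$ on $[1,\frac32]$ and is at most $\|x\|^2+6$. The zero sequence costs $\|x\|^2+9$, which proves 2). $\square$

### 3.3 Approximation Error Verification

**Theorem 1 (Failure of Verification).** Let $\mathcal H$ be a countable set of continuous maps $h:\mathbb R^2\to\mathbb R^4$. Suppose that any two first components $h_0$ that agree on a nonempty open set are identical. Then, for every $\delta>0$ and every sufficiently small $\bar e>0$, there is an admissible design with a $C^\infty$ plant, $n_x=2$, $n_u=1$, and $N_p=4$, such that:

1) $\mu(h)\le\delta$ for all $h\in\mathcal H$ and every selection of optimizers;

2) outside a line segment, the optimizer is unique and equal to zero;

3) the zero input steers every feasible state to the origin in four steps without violating the constraints.

Statement 1) remains true if only the first move is tested, if the error is measured to the nearest optimizer, or if the outputs of $h$ are saturated to $\mathcal U$.

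*Proof.* Choose $L\ge12$ with $12/(L+1)\le\delta$, and let $\bar e\le\bar e_0$.

List the distinct first components of members of $\mathcal H$ as $h^1,h^2,\dots$. For $i\ne j$, the set $\{x:h^i(x)=h^j(x)\}$ is closed and has empty interior. By the Baire category theorem, there is a point $p\in[8,9]\times[-\frac12,\frac12]$ outside all these sets. The numbers $h^j(p)$ are then pairwise distinct.

Let $\mathcal J:=\{j:|h^j(p)|\le1\}$. For $j\in\mathcal J$, define
$$
q_j:=(5,h^j(p))\in\mathcal S,\qquad
\varsigma_j:=\begin{cases}+1,&h^j(q_j)\le0,\\-1,&h^j(q_j)>0.\end{cases}
$$
Set
$$
Z:=\big(\mathcal S\times\{-1,1\}\big)\cup\big\{\big(q_j,\ \varsigma_j(1+2^{-j-1})\big):j\in\mathcal J\big\}.
$$
Every accumulation point of the second set belongs to the first, so $Z$ is compact. The design (1), (4) is admissible by Lemma 2. Statements 2) and 3) follow from Lemma 3 and its proof.

The points $q_j$ are distinct. Hence, by Lemma 3, the optimizer at $q_j$ is unique, and its first move is $\varsigma_j(1+2^{-j-1})$.

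Now let $h\in\mathcal H$ have first component $h^j$, and let $s_0\ge11$. By (2), the closed-loop trajectory satisfies
$$x_1=p,\qquad x_2=(5,h^j(p)).$$
None of $x_0,x_1,x_2$ lies in $\mathcal X_f$. If $j\notin\mathcal J$, then $x_2$ is infeasible. Otherwise, $x_2=q_j$, and the choice of $\varsigma_j$ gives
$$|h_0(x_2)-\pi_0(x_2)|\ge1>\bar e .$$
In both cases $x_0$ fails, so
$$\mu(h)\le P_X\{s_0<11\}=\frac{12}{L+1}\le\delta .$$

The argument uses only the first move at a state with a unique optimizer. Saturation to $[-2,2]$ changes neither the index set $\mathcal J$, nor the points $q_j$, nor the sign of the output. The last assertion follows. $\square$

**Corollary 1 (Analytic Networks).** For every $\delta>0$, a single admissible design has $\mu(h)\le\delta$ for all networks with computable weights, of any architecture, built from sine, tanh, logistic, softplus, GELU, and SiLU activations.

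*Proof.* These networks form a countable set of real-analytic maps. Analytic functions on $\mathbb R^2$ that agree on a nonempty open set are identical, so Theorem 1 applies. $\square$

The corollary includes the sine networks with saturated output used in [1] and the tanh networks used in [3]. For $\mu_d>\delta$, every acceptance on this plant is a statistical false positive. Yet every uniformly sampled training label is almost surely zero, so the zero network has zero training loss.

**Remark 1 (Changing the Tolerance).** The plant in Theorem 1 depends on the tightening through $\beta=\beta_1$. This dependence can be removed if the selection of optimizers may be chosen unfavorably.

Delete the last term of $z^+$ in (1). Lemma 2 and relations (2) remain valid, and $\mathcal F=\mathcal X$. At $x\in\mathcal S$, every feasible sequence costs at least
$$\|x\|^2+u_0^2+(3-|u_0|)^2\ge\|x\|^2+\tfrac92 ,$$
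with equality exactly for $(\pm\frac32,0,0,0)$. Modify any Borel selection at the countably many points $q_j$ so that it takes the sign $\varsigma_j$. The proof of Theorem 1 then gives $\mu(h)\le\delta$ on one plant for every $\bar e\le\bar e_0$.

**Remark 2 (Probability One).** On the plant of Theorem 1, every continuous $h$ has $\mu(h)<1$. Indeed, if some state with $s_0\ge11$ passes, then $|h_0(x_2)|\ge1-\bar e>\bar e$ at a point $x_2\in\mathcal S$. By continuity, nearby initial states outside $\mathcal S$ fail at once, since their optimizer is zero.

## 4 Sharpness of the Example

The example combines analytic activations, countably many weight values, and an irregular optimizer. This section shows that each of the three features is needed.

### 4.1 Reduction to a Fixed Number of Steps

Fix an admissible design. Extend $f|_{\mathcal X\times\mathcal U}$ to a bounded continuous map $\tilde f$ on $\mathbb R^{n_x}\times\mathbb R^{n_u}$. Let $\Omega$ be a closed ball containing $\mathcal X$ and the range of $\tilde f$, and extend $\pi$ by zero to $\Omega$.

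For $h\in\mathcal C:=C(\Omega;\mathbb R^d)$, define $x_0^h:=x_0$ and $x_{k+1}^h:=\tilde f(x_k^h,h_0(x_k^h))$. Let
$$
S_k(h):=P_X\big\{x_0:\ \|h(x_i^h)-\pi(x_i^h)\|<\bar e\ \text{ for all } i<k\big\},
$$
so that $S_0(h)=1$.

**Lemma 4 (Entry Time).** There exists $T\ge1$ such that $\mu(h)\ge S_T(h)$ for every $h\in\mathcal C$.

*Proof.* Let $x\in\mathcal F\setminus\mathcal X_f$ and $\|u-\pi_0(x)\|\le\bar e$. Then $u\in\mathcal U$. By [1, Lemmas 4 and 6], the shifted control sequence is feasible at $f(x,u)$, and
$$V(f(x,u))\le V(x)-\|x\|_Q^2+\gamma_2(\bar e)\le V(x)-c,$$
where $c:=\alpha\lambda_{\min}(Q)/\lambda_{\max}(P)-\gamma_2(\bar e)>0$. Choose $T>\sup_{\mathcal F}V/c$. Since $V\ge0$, every trajectory counted by $S_T(h)$ stays in $\mathcal F$ until it enters $\mathcal X_f$, and it enters before time $T$. $\square$

Any time limit imposed by the verifier is assumed to be at least $T$. The trajectories in the lemma have outputs in $\mathcal U^{N_p}$ until they enter $\mathcal X_f$. Therefore, the results below are unaffected by output saturation.

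### 4.2 The Activation Function

Call $(g,\mathbb K)$ *localizable* if some $\kappa\in\mathcal N_1(g,\mathbb K)$ vanishes on a nonempty open interval without vanishing identically. ReLU is localizable with $\kappa=g$. Leaky ReLU and ELU are localizable with $\kappa(t)=g(t)-t$. No real-analytic activation is localizable.

The next lemma corrects the errors at time $k$ while leaving most previously accurate trajectories unchanged.

**Lemma 5 (Local Repair).** Suppose that $g$ is not a polynomial and $(g,\mathbb K)$ is localizable. Let $h\in\mathcal C$, $k\ge0$, and $\epsilon>0$. Then there exist $\psi\in\mathcal N_{n_x}(g,\mathbb K)^d$ and a Borel set $G$ with $P_X(G)>S_k(h)-\epsilon$ such that, for every $x_0\in G$:

1) $\psi$ vanishes on a neighborhood of $x_i^h$ for all $i<k$;

2) $\|(h+\psi-\pi)(x_i^h)\|<\bar e$ for all $i\le k$.

In particular, $S_{k+1}(h+\psi)>S_k(h)-\epsilon$.

*Proof.* Let $\mathcal D:=\{x\in\Omega:\|h(x)-\pi(x)\|\ge\bar e\}$. Since $\pi-h$ is bounded, $\mathcal D$ splits into finitely many Borel sets $\mathcal D_1,\dots,\mathcal D_J$ such that $\|\pi-h-c_j\|\le\bar e/2$ on $\mathcal D_j$ for some constants $c_j\in\mathbb R^d$.

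The finite Borel measure
$$\nu(\cdot):=\sum_{i=0}^kP_X\{x_0:x_i^h\in\cdot\}$$
is inner regular. Choose compact sets $C_0\subseteq\Omega\setminus\mathcal D$ and $C_j\subseteq\mathcal D_j$ whose union $C$ satisfies $\nu(\Omega\setminus C)<\epsilon$.

Let $\kappa$ vanish on an open interval containing $t_0$, and let $\kappa(t_1)\ne0$. For $j\ge1$, there is a continuous function equal to $t_1$ on $C_j$ and to $t_0$ on the other sets $C_i$. By Lemma 1, approximate it by a network $\xi_j$. If the approximation is close enough, $\kappa\circ\xi_j$ vanishes on a neighborhood of every other $C_i$ and is as close as desired to $\kappa(t_1)$ on $C_j$.

Choose $\tilde c_j\in\mathbb K^d$ close to $c_j/\kappa(t_1)$, and set
$$\psi:=\sum_{j=1}^J\tilde c_j\,\kappa\circ\xi_j .$$
Then $\psi$ vanishes on a neighborhood of $C_0$, and $\|\psi-c_j\|<\bar e/2$ on $C_j$. Consequently, $\|h+\psi-\pi\|<\bar e$ on $C$.

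Let $G$ consist of the initial states counted by $S_k(h)$ for which $x_0^h,\dots,x_k^h\in C$. Then $P_X(G)>S_k(h)-\epsilon$. For $x_0\in G$ and $i<k$, the state $x_i^h$ lies outside $\mathcal D$ and hence in $C_0$. This proves 1) and 2). By 1), the trajectories of $h$ and $h+\psi$ from $G$ agree up to time $k$, which gives the last assertion. $\square$

Define the worst-case attainable probability as
$$
\mu^*(g,\mathbb K):=\inf_{\text{admissible designs}}\ \ \sup_{h\in\mathcal N_{n_x}(g,\mathbb K)^d}\mu(h).
$$

**Theorem 2 (Zero–One Law).** Let $g$ be continuous and not a polynomial, and let $\mathbb K$ be countable. Then
$$
\mu^*(g,\mathbb K)=\begin{cases}1,&\text{if }(g,\mathbb K)\text{ is localizable},\\0,&\text{otherwise}.\end{cases}
$$
In the second case, smooth plants with two states and one input suffice.

*Proof.* Suppose that $(g,\mathbb K)$ is localizable. Start from $h=0$ and apply Lemma 5 for $k=0,\dots,T-1$. This yields a network with $S_T>1-T\epsilon$. Since $\epsilon$ is arbitrary, Lemma 4 gives $\mu^*=1$.

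Suppose that it is not localizable. Assume that two distinct members of $\mathcal N_2(g,\mathbb K)$ agree on a nonempty open set, and let $\xi$ be their difference. Since $\mathbb K^2$ is dense, there is a point $y\in\mathbb K^2$ in that open set and a point $y'\in\mathbb K^2$ with $\xi(y')\ne0$. The function
$$\kappa(t):=\xi\big(y+t(y'-y)\big)$$
belongs to $\mathcal N_1(g,\mathbb K)$, vanishes near $0$, and is nonzero at $1$. This is a contradiction. Hence, Theorem 1 applies to $\mathcal N_2(g,\mathbb K)^4$ for every $\delta>0$. $\square$

### 4.3 Real Weights

Analytic networks cannot be repaired locally. With real weights, a different mechanism is available: random output weights, drawn once and then fixed, can reproduce the effect of fresh noise along a trajectory.

Let $\mathsf n(\cdot\,;\Gamma)$ denote the centered Gaussian density with covariance $\Gamma$. The following lemma is an instance of the conditioning technique used in [15].

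**Lemma 6 (Adaptive Gaussian Evaluation).** Let $\Theta\in\mathbb R^{d\times M}$ have independent standard normal entries. For $k<t$, let $w_k:=\Theta y_k$, where $y_k\in\mathbb R^M$ is a Borel function of $w_0,\dots,w_{k-1}$. Let $\Sigma(w):=(y_i^\top y_j)_{i,j<t}$. On the set where $\Sigma(w)$ is nonsingular, the law of $w=(w_0,\dots,w_{t-1})$ has density $\mathsf n(w;\Sigma(w)\otimes I_d)$.

*Proof.* Let $E_k$ be the orthogonal projector onto the span of $y_0,\dots,y_{k-1}$. Given $w_0,\dots,w_{k-1}$, the matrix $\Theta E_k$ is known. We claim that $\Theta(I-E_k)$ has the conditional law of $\Theta'(I-E_k)$, where $\Theta'$ is an independent copy of $\Theta$.

The claim holds for $k=0$. Given the past, $y_k$ is constant, and $w_k$ reveals only $\Theta(I-E_k)y_k$. By orthogonality and Gaussianity, this vector is conditionally independent of $\Theta(I-E_{k+1})$. The claim follows by induction.

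Thus, the conditional law of $w_k$ is the same as if $y_0,\dots,y_k$ had been fixed in advance at their realized values. Where $\Sigma(w)$ is nonsingular, these conditional laws have densities, and their product is the stated density. $\square$

**Theorem 3 (Real Weights).** Let $g$ be continuous and not a polynomial. For every admissible design and every $\delta>0$, some network with one hidden layer and real weights satisfies $\mu(h)\ge1-\delta$.

*Proof.* Let $\epsilon:=\delta/3$. The proof first treats a noisy controller and then freezes its noise.

*Step 1: a noisy controller.* Let $w_0,\dots,w_{T-1}$ be independent standard normal vectors in $\mathbb R^d$. Choose $r>0$ so that $r\max_k\|w_k\|<\bar e$ with probability at least $1-\epsilon$. For a bounded Borel map $\hat h$, consider
$$
x_0\sim P_X,\qquad \boldsymbol u_k=\hat h(x_k)+rw_k,\qquad x_{k+1}=\tilde f(x_k,u_{0|k}), \tag{5}
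$$
where $u_{0|k}$ is the first block of $\boldsymbol u_k$. Let $\mathbb P_{\hat h}$ be the law of $(x_0,\boldsymbol u_0,\dots,\boldsymbol u_{T-1})$. The event
$$\mathcal A:=\{\|\boldsymbol u_k-\pi(x_k)\|<\bar e\ \text{ for all }k<T\}$$
satisfies $\mathbb P_\pi(\mathcal A)\ge1-\epsilon$. By the chain rule for relative entropy,
$$
\mathrm{KL}(\mathbb P_\pi\,\|\,\mathbb P_{\hat h})=\frac1{2r^2}\,\mathbb E_\pi\sum_{k<T}\|\hat h(x_k)-\pi(x_k)\|^2 .
$$
The expectation is an $L^2$ error under a fixed finite Borel measure on $\Omega$. Continuous functions are dense in this $L^2$ space. By Lemma 1, some network $\hat h$ with one hidden layer therefore makes the relative entropy at most $2\epsilon^2$. Pinsker's inequality gives
$$\mathbb P_{\hat h}(\mathcal A)\ge1-2\epsilon. \tag{6}$$

*Step 2: nearly orthogonal features.* For $\ell\ge1$, take a finite continuous partition of unity $\zeta_1,\dots,\zeta_M$ on $\Omega$ whose supports have diameter below $1/\ell$. Approximate $(\sqrt{\zeta_1},\dots,\sqrt{\zeta_M})$ uniformly within $1/\ell$ by a network $\Phi_\ell$ with one hidden layer. As $\ell\to\infty$,
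$$
\Phi_\ell(x)^\top\Phi_\ell(x')\to\begin{cases}1,&x=x',\\0,&x\ne x'.\end{cases} \tag{7}
$$
With $\Theta$ as in Lemma 6, define the random network $h^{(\ell)}:=\hat h+r\Theta\Phi_\ell$. It has one hidden layer, and its trajectory follows (5) with $w_k=\Theta\Phi_\ell(x_k)$.

*Step 3: comparison of the trajectories.* Fix $x_0$. For $t\in\mathbb I_{1:T}$, let $\mathcal A_t(x_0)$ be the set of $(w_0,\dots,w_{t-1})$ for which the trajectory (5) has the following properties:

- the states $x_0,\dots,x_{t-1}$ are distinct;
- $\|\boldsymbol u_k-\pi(x_k)\|<\bar e$ for all $k<t$;
- if $t<T$, then $x_t\in\{x_0,\dots,x_{t-1}\}$.

These sets do not depend on $\ell$. The corresponding events are disjoint, and their union contains $\mathcal A$. On each of them, $x_0$ is counted by $S_T(h^{(\ell)})$, because a deterministic trajectory that revisits a state only repeats earlier errors.

Apply Lemma 6 with $y_k=\Phi_\ell(x_k)$, and denote the Gram matrix by $\Sigma_\ell$. Setting the integrand to zero where $\Sigma_\ell$ is singular,
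$$
\mathbb E_\Theta\,S_T(h^{(\ell)})\ge\sum_{t=1}^T\int\!\!\int_{\mathcal A_t(x_0)}\mathsf n\big(w;\Sigma_\ell(w)\otimes I_d\big)\,dw\,P_X(dx_0).
$$
By (7), $\Sigma_\ell(w)\to I$ at every point of $\mathcal A_t(x_0)$. Fatou's lemma and (6) yield
$$\liminf_{\ell\to\infty}\mathbb E_\Theta\,S_T(h^{(\ell)})\ge\mathbb P_{\hat h}(\mathcal A)\ge1-2\epsilon .$$
Hence, some $\ell$ and some realization of $\Theta$ give $S_T\ge1-\delta$. Lemma 4 completes the proof. $\square$

**Remark 3 (Rounding).** On the plant of Corollary 1, Theorem 3 provides a sine network with $\mu\ge1-\delta$. Every rounding of its weights to rational numbers has $\mu\le\delta$, however many digits are kept.

### 4.4 Regularity of the Optimizer

The sensitivity in Remark 3 can be avoided under a condition much weaker than continuity of $\pi$. Two classical facts are used [18, Theorems 24.10 and 24.14]:

(a) A real function on a separable metric space is a pointwise limit of continuous functions if the preimage of every open set is $F_\sigma$.

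(b) A pointwise limit of continuous maps from a complete metric space to a separable metric space has a dense set of continuity points.

**Theorem 4 (Regular Optimizers).** Consider an admissible design for which $\pi$ is a pointwise limit of continuous functions on $\Omega$. Then, for every $\delta>0$, there is an open ball in $\mathcal C$ on which $\mu\ge1-\delta$. Hence, every dense subset of $\mathcal C$ contains a controller with $\mu\ge1-\delta$.

The hypothesis holds if Problem 1 has a unique optimizer at every feasible state, or if $\pi$ is semialgebraic.

*Proof.* Write $\pi=\lim_\ell\pi^{(\ell)}$ with $\pi^{(\ell)}$ continuous and, after clipping, uniformly bounded. Define
$$\Lambda:\mathcal C\to L^1(P_X;\mathbb R^{dT}),\qquad \Lambda(h):=\big(\pi(x_i^h)\big)_{i<T}.$$
By dominated convergence, replacing $\pi$ with $\pi^{(\ell)}$ gives continuous maps that converge pointwise to $\Lambda$. By (b), the continuity points of $\Lambda$ are dense.

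Let $\epsilon:=\delta/T$. We show by induction that $S_k\ge1-k\epsilon$ on some open ball, for every $k\le T$. The case $k=0$ is immediate.

For $k<T$, choose a continuity point $h$ of $\Lambda$ in the ball obtained at step $k$. Lemma 5, applied with ReLU, gives a continuous $\psi$ and a set $G$ with $P_X(G)>1-(k+1)\epsilon$. Suppose that no ball about $h+\psi$ satisfies the claim for $k+1$. Then there are $\eta_\ell\to0$ in $\mathcal C$ with
$$S_{k+1}(h+\psi+\eta_\ell)<1-(k+1)\epsilon. \tag{8}$$
By continuity of $\Lambda$ at $h$, we may pass to a subsequence along which $\pi(x_i^{h+\eta_\ell})\to\pi(x_i^h)$ almost surely for all $i\le k$. Also, $x_i^{h+\eta_\ell}\to x_i^h$ for every initial state, since $h$ and $\tilde f$ are continuous.

Let $x_0\in G$. By statement 1) of Lemma 5, the trajectories of $h+\psi+\eta_\ell$ and $h+\eta_\ell$ agree up to time $k$ for all large $\ell$. Thus, for almost every $x_0\in G$, the error of $h+\psi+\eta_\ell$ at each time $i\le k$ converges to
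$$\|(h+\psi-\pi)(x_i^h)\|<\bar e .$$
Fatou's lemma gives $\liminf_\ell S_{k+1}(h+\psi+\eta_\ell)\ge P_X(G)$, which contradicts (8). The induction is complete, and Lemma 4 proves the first assertion.

Now suppose that the optimizer is unique. For an open set $O\subseteq\mathbb R^d$, let $V_O(x)$ be the value of Problem 1 under the additional constraint $\boldsymbol u\notin O$. Values of infeasible problems are $+\infty$. Sublevel sets of $V$ and $V_O$ are projections of compact sets and hence compact. Uniqueness gives
$$
\{x\in\mathcal F:\pi(x)\in O\}=\bigcup_{c\in\mathbb Q}\big(\{V\le c\}\setminus\{V_O\le c\}\big),
$$
which is $F_\sigma$. Since $\mathcal F$ is closed, the extension by zero preserves this property, and (a) applies to each component of $\pi$.

If $\pi$ is semialgebraic, the preimage of an open interval under any component is semialgebraic. It is therefore a finite union of locally closed sets and hence $F_\sigma$, so (a) applies again. $\square$

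**Remark 4 (Polynomial Plants).** For a polynomial plant with semialgebraic constraints, the lexicographically smallest optimizer is semialgebraic by the Tarski–Seidenberg theorem. With this selection, sine networks with rational weights can reach any $\mu_d<1$ on every admissible design of this type. In particular, the obstruction does not affect the bilinear benchmark of [1] under this selection.

## 5 Conclusions

This paper determined when the closed-loop test for an approximate NMPC can be passed. Under all design conditions of [1], a smooth two-state plant can keep every sine or tanh network with computable weights below any prescribed positive probability. Hence, these conditions alone cannot guarantee that the trial-and-error procedure reaches a valid certificate. For a countable ring of weights and a nonpolynomial activation, the obstruction exists exactly when no nonzero univariate network vanishes on an interval. Real weights or an everywhere unique optimizer remove it.

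However, the example is not generic: it maps an open set to a point, relies on exact real states, and has an optimizer that touches a tightened constraint. It limits the certificate rather than the safety of neural controllers. The positive results do not bound the network size, and they do not show that training on uniform samples finds a suitable network.
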